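# Improving on the Oracle Estimator in the Function-on-Scalar Linear Model with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** In function-on-scalar regression with error-prone covariates, the penalized debiased least squares estimator of Sun and Yi (2026) has the pointwise limiting distribution of an oracle that fits only the active covariates. We show that this benchmark is generally not optimal, because the discarded covariates are valid instruments. We consider a fixed active set, a known measurement error covariance, and densely observed curves whose errors consist of a continuous process plus white noise. Under moment and smoothness conditions, we construct an estimator from convex programs that selects the active set and converges at rate $n^{-1/2}$ in the supremum norm. Its limiting covariance never exceeds that of the oracle, and can be smaller by an arbitrarily large factor. With sub-Gaussian covariates and errors having eight moments, the number of covariates may grow like $\exp(n^c)$ for any $c<1/5$. For Gaussian data satisfying two further regularity conditions, the estimator is locally asymptotically minimax with the exact constant.

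*Key words and phrases:* functional data analysis, instrumental variables, measurement error, oracle property, semiparametric efficiency, variable selection.

## 1. Introduction

The function-on-scalar linear model describes how a response curve varies with scalar covariates. For precisely measured covariates, its large-sample theory is well developed. Zhu et al. (2012) obtained weak convergence and simultaneous bands for the coefficient functions. For the special case of a mean curve, Berger et al. (2023) determined the optimal rates in the supremum norm. Selection among many covariates was studied by Barber et al. (2017), Fan and Reimherr (2017), and Parodi and Reimherr (2018).

With mismeasured covariates, most of the theory concerns a scalar response. Liang and Li (2009) and Ma and Li (2010) established oracle properties. Loh and Wainwright (2012), Datta and Zou (2017), and Belloni, Rosenbaum and Tsybakov (2017) obtained rates in high dimensions. Belloni, Chernozhukov and Kaul (2017) constructed confidence regions that tolerate selection mistakes.

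Sun and Yi (2026) treated a functional response together with measurement error and inactive covariates. For a fixed number $p$ of covariates, they proved that a penalized debiased loss has a local minimizer with uniform error $O_p(\sqrt{M/n})$, where $M$ is the number of spline intervals. This minimizer selects the active covariates and is pointwise asymptotically normal, with the variance of the debiased fit to those covariates alone. They left open the case of diverging $p$, including the effect of the matrix projection in their algorithm.

Our starting point is that this oracle variance is the wrong target. An inactive covariate can help predict an active covariate that was measured badly, and this information is lost when it is removed. Keeping the active set fixed, and under the moment, smoothness and dense-grid conditions of Section S1, we make three contributions.

First, we construct an estimator, using a projected Gram matrix, that is selection consistent for fixed $p$ and for $p$ much larger than $n$. It has uniform error $O_p(n^{-1/2})$ and converges weakly to a Gaussian process. Second, we prove that its limiting covariance is never larger than the oracle's, and we give conditions for strict improvement. Third, for Gaussian data satisfying Assumption D, we prove that no estimator has smaller local asymptotic minimax risk, even one that knows the active set.

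Several ingredients are borrowed.

- That extra moment conditions reduce variance is the principle of the generalized method of moments (Hansen, 1982; Chamberlain, 1987; Carrasco and Florens, 2000). With a scalar response and fixed $p$, the existence of a gain is an instance of that theory.
- Instruments for mismeasured covariates are classical (Fuller, 1987). Tang et al. (2023) found a related gain in regression calibration with a validation study.
- The Lasso was used to choose instruments by Belloni et al. (2012), and to choose control variates by Leluc et al. (2021).
- We also use the persistence argument of Greenshtein and Ritov (2004) and cross-fitting (Schick, 1986; Chernozhukov et al., 2018).

To our knowledge, the efficiency bound for the present model and its attainment are new. There is a continuum of moment conditions for each inactive covariate. We show that their optimal combination can be learned in the supremum norm without inverting a covariance operator and without assuming that the best instruments are sparse.

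Section 2 gives the model and the oracle estimator. Section 3 identifies the information in the inactive covariates and describes the selection step. Section 4 gives the algorithm, Section 5 the theorems, and Section 6 an explicit example. Section 7 discusses limitations. Conditions and proofs are in the supplementary material that follows.

## 2. Function-on-Scalar Model

### 2.1 Model and Notation

Let $X=(X_k)$ be a finite or infinite sequence of covariates, and let $I=\{1,\dots,s\}$, $s\ge1$, be the unknown active set. For $t\in[0,1]$, consider

$$Y(t)=\beta(t)^{\mathsf T}X_I+\eta(t),\qquad X^*=X+U. \tag{2.1}$$

Here $\beta=(\beta_1,\dots,\beta_s)^{\mathsf T}$ consists of nonzero functions, and $\beta_k=0$ for $k\notin I$. For each of $n$ independent subjects we observe

$$X^*_{i1},\dots,X^*_{ip}\qquad\text{and}\qquad Y_i(t_l)+\xi_{il},\quad l=1,\dots,m.$$

The elements $X$, $U$, $\eta$ and $\xi=(\xi_l)$ are centered and mutually independent, and the $\xi_l$ are i.i.d. with variance $\sigma^2$. Either $\eta$ or $\xi$ may be zero. The law of these elements and $\beta$ do not depend on $n$. The number $p=p_n$ increases to the length of $X$, which includes the case of fixed $p$.

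Write $\Gamma=\operatorname{Cov}(X)$, $\Sigma=\operatorname{Cov}(U)$ and $K(t,t')=E\{\eta(t)\eta(t')\}$. The matrix $\Sigma$ is known and may be singular. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ have their usual meanings. For a random variable $Z$, put $\|Z\|_{P,r}=(E|Z|^r)^{1/r}$. The largest absolute entry of an array is $\|\cdot\|_{\max}$.

### 2.2 Least Squares Estimation

Let $\phi(t)$ be the vector of B-splines of degree $d$ with knots $\tau_l=(l-1)/M$, $l=1,\dots,M+1$. Let $\Phi$ have rows $\phi(t_l)^{\mathsf T}$, and put $A=(\Phi^{\mathsf T}\Phi)^{-1}\Phi^{\mathsf T}$. For a vector $y$ of values on the grid, define $\mathcal Sy(t)=\phi(t)^{\mathsf T}Ay$. A function is smoothed through its values on the grid.

Let $\tilde Y_i$ be the smoothed observed curve of subject $i$, and define

$$\hat\Gamma=\frac1n\sum_{i=1}^nX_i^*X_i^{*\mathsf T}-\Sigma,\qquad \hat\rho=\frac1n\sum_{i=1}^nX_i^*\tilde Y_i, \tag{2.2}$$

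using the $p$ observed coordinates. The stationary point of the debiased loss of Sun and Yi (2026), restricted to the active covariates, is

$$\hat\beta^{o}=\hat\Gamma_{II}^{-1}\hat\rho_I .$$

We call $\hat\beta^o$ the *oracle estimator*.

## 3. Measurement Error and Variable Selection

### 3.1 Measurement Error Effects

Define the residual curve $e=Y-\beta^{\mathsf T}X_I^*=\eta-\beta^{\mathsf T}U_I$. Its covariance is

$$V(t,t')=K(t,t')+\beta(t)^{\mathsf T}\Sigma_{II}\beta(t').$$

For every $k$, active or not, the process

$$g_k(t)=X_k^*e(t)+\Sigma_{kI}\beta(t)$$

has mean zero. The oracle uses only $k\in I$, and its influence function is $\psi^o=\Gamma_{II}^{-1}g_I$. For $k\notin I$, put

$$Z_k=X_k^*-\Gamma_{kI}\Gamma_{II}^{-1}X_I^*,\qquad h_k=g_k-\Gamma_{kI}\psi^o=Z_ke-E(Z_ke).$$

Since $Z_k$ is uncorrelated with $X_I$, the mean of $h_k$ stays zero when an incorrect $\beta$ is inserted. Hence $h_k$ can be subtracted from $\psi^o$ without introducing bias.

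Let $\mathcal H$ be the closed linear span in $L_2(P)$ of all $h_k(t)$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Our target is the influence function

$$\psi_j(t)=\psi_j^o(t)-\Pi\psi_j^o(t),\qquad j\in I. \tag{3.1}$$

The gain is governed by the vectors

$$\Delta_k=\operatorname{Cov}(X_I^*,Z_k)=\Sigma_{Ik}-\Sigma_{II}\Gamma_{II}^{-1}\Gamma_{Ik},\qquad k\notin I. \tag{3.2}$$

They vanish in the absence of measurement error. If $\Sigma$ is diagonal and every active covariate is error-prone, then $\Delta_k\ne0$ exactly when $X_k$ is correlated with an active covariate.

### 3.2 Variable Selection

Following Datta and Zou (2017), let $\bar\Gamma$ be a nearest matrix to $\hat\Gamma$ in $\|\cdot\|_{\max}$ among symmetric matrices with eigenvalues at least $1/n$. Let $\check b_1,\dots,\check b_p$ minimize

$$\frac12\sum_{j,k}\bar\Gamma_{jk}\langle b_j,b_k\rangle-\sum_k\langle\hat\rho_k,b_k\rangle+\lambda\sum_k\|b_k\|_2 \tag{3.3}$$

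over splines $b_1,\dots,b_p$. Set $\hat I=\{k:\|\check b_k\|_2>\sqrt\lambda\}$.

## 4. Computational Issues and Tuning Parameters

Split the subjects into two halves, and carry out Steps 1 and 2 with each half as the training sample.

**Step 1.** Compute $\hat\Gamma$ and $\hat\rho$ from the training half, and put $\tilde\beta=\hat\Gamma_{\hat I\hat I}^{-1}\hat\rho_{\hat I}$. For a subject with data $(X^*,\tilde Y)$, define

$$\hat g_k=X_k^*(\tilde Y-\tilde\beta^{\mathsf T}X^*_{\hat I})+\Sigma_{k\hat I}\tilde\beta,\qquad \hat\psi^o=\hat\Gamma_{\hat I\hat I}^{-1}\hat g_{\hat I},\qquad \hat h_k=\hat g_k-\hat\Gamma_{k\hat I}\hat\psi^o .$$

**Step 2.** Let $\{\hat F_\nu\}$ be the dictionary of curves

$$t\mapsto\hat h_k(t),\qquad t\mapsto\hat h_k(\tau_l)\tilde\beta_a(t), \tag{4.1}$$

where $k\le p$, $k\notin\hat I$, $l\le M+1$ and $a\in\hat I$. Write $\hat F_\theta=\sum_\nu\theta_\nu\hat F_\nu$. For each $j\in\hat I$, let $\hat\theta_j$ minimize the training average of $\|\hat\psi_j^o-\hat F_\theta\|_2^2$ subject to $\|\theta\|_1\le R$. Put $\hat\psi_j=\hat\psi_j^o-\hat F_{\hat\theta_j}$.

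**Step 3.** Let the superscript $[i]$ indicate training on the half that does not contain subject $i$. Let $\hat\psi^{[i]}_{ij}$ be the resulting $\hat\psi_j$ evaluated at that subject. Define

$$\hat\beta_j=\frac1n\sum_{i=1}^n\big(\tilde\beta_j^{[i]}+\hat\psi^{[i]}_{ij}\big)\quad(j\in\hat I),\qquad\hat\beta_j=0\quad(j\notin\hat I). \tag{4.2}$$

Set $\hat\beta=0$ if $\hat I$ is empty or a required inverse does not exist. All optimization problems above are convex. Step 2 is a constrained Lasso with $O(|\hat I|pM)$ predictors.

We take $\lambda=1/R$, where $R\to\infty$ and $R^2\epsilon_n\to0$ for the sequence $\epsilon_n$ in (S.1). Whenever $\epsilon_n$ decays polynomially, $R=\log n$ is admissible.

For simultaneous bands, draw independent standard normal variables $\omega_i$. Let $\hat c_a$ be the $(1-a)$-quantile, given the data, of

$$\max_{j\in\hat I}\Big\|n^{-1/2}\sum_i\omega_i\hat\psi_{ij}^{[i]}\Big\|_\infty .$$

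## 5. Theoretical Properties

Assumptions A–C in Section S1 require more than four moments, a lower eigenvalue bound for $\Gamma$, $q$-smooth coefficient functions, a Hölder condition on $\eta$, and a dense grid. They also restrict the growth of $p$ and fix the tuning. Let $\psi_{ij}$ denote (3.1) for subject $i$, and let $\mathbb G$ be the centered Gaussian process with the covariance of $\psi=(\psi_j)_{j\in I}$.

**Theorem 1.** *Under model (2.1) and Assumptions A–C, the following hold.*

*(i) $P(\hat I=I)\to1$.*

*(ii) We have*

$$\max_{j\in I}\Big\|\sqrt n(\hat\beta_j-\beta_j)-\frac1{\sqrt n}\sum_{i=1}^n\psi_{ij}\Big\|_\infty=o_p(1). \tag{5.1}$$

*Consequently, $\max_{j\le p}\|\hat\beta_j-\beta_j\|_\infty=O_p(n^{-1/2})$, and $\sqrt n(\hat\beta_I-\beta)$ converges weakly to $\mathbb G$ in $C[0,1]^s$.*

*(iii) If $\mathbb G\not\equiv0$ and $0<a<1$, then $P(\max_{j\le p}\|\hat\beta_j-\beta_j\|_\infty\le\hat c_a/\sqrt n)\to1-a$.*

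The next theorem compares this limit with that of the oracle. The variance $\operatorname{Var}\psi_j^o(t)$ is the limit of $n\sigma_j^2(t)$ in Theorem 2(ii) of Sun and Yi (2026).

**Theorem 2.** *Under model (2.1) and Assumptions A–C, the following hold.*

*(i) $\sqrt n(\hat\beta^o-\beta)$ converges weakly in $C[0,1]^s$ to $\mathbb G+\mathbb G'$, where $\mathbb G'$ is a centered Gaussian process independent of $\mathbb G$. In particular, $\operatorname{Var}\psi_j(t)\le\operatorname{Var}\psi_j^o(t)$ for all $j$ and $t$.*

*(ii) The inequality is strict at $(j,t)$ if $(\Gamma_{II}^{-1}\Delta_k)_j\ne0$ for some $k\notin I$ and $K(\cdot,t)\notin\operatorname{span}\{\beta_1,\dots,\beta_s\}$.*

*(iii) Suppose that $U$ is Gaussian. If every $\Delta_k$ is zero, then $\psi=\psi^o$. Otherwise, at every $t$ with $V(t,t)>0$, the inequality is strict for at least one $j$.*

For the lower bound, let $\mathcal R(K)$ denote the reproducing kernel Hilbert space of a kernel $K$. Let $\mathcal L_1$ be the closed linear span of the $X_k^*$ in $L_2(P)$. A *direction* $\pi$ consists of

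- finitely many sequences $x_a=\operatorname{Cov}(X^*,w_a)$ with $w_a\in\mathcal L_1$;
- finitely many functions $y_b\in\mathcal R(V)\cap C^q$;
- functions $u_1,\dots,u_s\in\mathcal R(V)\cap C^q$.

For $z\ge0$, let $P_{\pi,z}$ be the Gaussian version of model (2.1) with the same $\Sigma$, the same law of $\xi$, and parameters

$$\Gamma+z\sum_ax_ax_a^{\mathsf T},\qquad K+z\sum_by_b\otimes y_b,\qquad\beta+zu .$$

For small $z$, this law has active set $I$ and satisfies Assumptions A and B. Write $E_{\pi,n}$ for expectation under $n$ observations from $P_{\pi,1/\sqrt n}$.

**Theorem 3.** *Suppose that Assumptions A–D hold, so that in particular $X$, $U$ and $\eta$ are Gaussian. Let $\|\cdot\|$ be a continuous seminorm on $C[0,1]^s$, and let $\ell\ge0$ be bounded, continuous and nondecreasing. Every sequence of $C[0,1]^s$-valued estimators $\hat b_n$ satisfies*

$$\sup_{\mathcal F}\liminf_{n\to\infty}\max_{\pi\in\mathcal F}E_{\pi,n}\,\ell\big(\|\sqrt n(\hat b_n-\beta)-u\|\big)\ge E\,\ell(\|\mathbb G\|), \tag{5.2}$$

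*where $\mathcal F$ ranges over finite sets of directions. This holds even if $\hat b_n$ uses $I$, the whole sequences $X_i^*$, and the whole curves $Y_i$. The estimator $\hat\beta_I$ attains equality.*

**Remark 1.** Theorem 3 covers pointwise, integrated and uniform losses. Together with Theorem 2(iii), it shows that under Assumption D the oracle is efficient if and only if every $\Delta_k$ is zero, provided $V\not\equiv0$.

**Remark 2.** The covariance of the $g_k$ depends on $X$ and $\eta$ only through $\Gamma$ and $K$. Thus, whenever $U$ is Gaussian, $\hat\beta$ has the same limit as in the fully Gaussian model with the same covariances.

**Remark 3.** Suppose that the $X_k^*$ and $\xi_l$ are uniformly sub-Gaussian and Assumptions A and B hold with $r=8$. Then Assumption C holds for an equally spaced grid with

$$\log p=O(n^c),\quad M\asymp n^b,\quad m\ge n^{b'},\quad R=\log n,$$

whenever $0<c<1/5$ and $b'>b>1/(2q)$. No upper bound on $m$ is needed, and $K$ may be singular.

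## 6. An Example

With one active covariate, the limiting variance has a closed form. Let $\tilde X$ be the projection of $X_1$ onto $\mathcal L_1$, and put

$$J=E\tilde X^2,\qquad \varrho=\Gamma_{11}+\Sigma_{11}-\Gamma_{11}^2/J\ge0,\qquad \iota=\|\beta_1\|^2_{\mathcal R(V)}.$$

**Proposition 1.** *Under Assumptions A and B, let $s=1$ and let $U$ be Gaussian with $\Sigma_{11}>0$. Then*

$$\operatorname{Var}\psi_1^o(t)=\frac{(\Gamma_{11}+\Sigma_{11})V(t,t)+\Sigma_{11}^2\beta_1(t)^2}{\Gamma_{11}^2},\qquad \operatorname{Var}\psi_1(t)=\frac{V(t,t)}J+\frac{(\Gamma_{11}-J)^2\beta_1(t)^2}{J^2(1+\varrho\iota)}.$$

The quantity $J$ reflects better prediction of $X_1$ from the inactive covariates. The factor $1+\varrho\iota$ reflects information from the whole residual curve, including times other than $t$.

Take $p=2$, with unit variances and squared correlation $1/2$, and let $X_2$ be error-free. If $\Sigma_{11}=1$, then $J=2/3$. The oracle variance is $2K(t,t)+3\beta_1(t)^2$, whereas ours is at most $\frac32K(t,t)+\frac74\beta_1(t)^2$.

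For any $\Sigma_{11}\ge1$, we have $1/2\le J\le1$ and $\beta_1(t)^2\le V(t,t)$, so $\operatorname{Var}\psi_1(t)\le3V(t,t)$. Wherever $V(t,t)>0$, the oracle variance therefore exceeds ours by a factor of at least $(1+\Sigma_{11})/3$, which is unbounded.

## 7. Discussion

Under measurement error, a covariate that does not belong in the regression may still belong in the estimator. The results above quantify this information and show how to use it.

The asymptotics are for a fixed law and a fixed active set. This is why no sparsity condition on the instruments is needed, and we give no rate for the remainder in (5.1). Like the oracle property, our results are not uniform over nonzero coefficient functions that approach zero.

Our conditions are not nested with those of Sun and Yi (2026). In particular, the uniform root-$n$ theory uses more structure on the error curve than their model specifies. We prove optimality only at Gaussian laws; at other laws, independence supplies higher-order moment conditions that may allow further gains. Growing $s$, estimated $\Sigma$, data-driven tuning and finite-sample performance are not studied here.

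## Supplementary Material

Constants $C$ may depend on the fixed law, $s$, $\beta$, $d$ and the constants in the assumptions. They do not depend on $n$ or on the covariate index $k$.

### S1. Regularity Conditions

For $a>0$, $C^a$ is the space of functions whose derivative of order $\lceil a\rceil-1$ is Hölder continuous with exponent $a-\lceil a\rceil+1$.

**Assumption A.** For some $r\in(4,8]$, $\sup_k(\|X_k\|_{P,r}+\|U_k\|_{P,r})<\infty$. All finite principal submatrices of $\Gamma$ have eigenvalues at least $c_0>0$.

**Assumption B.** Each $\beta_j$ belongs to $C^q$, where $1\le q\le d+1$. The process $\eta$ has continuous paths, and $\eta(0)$ and $\xi_1$ have finite $r$th moments. For some $\alpha\in(1/r,1]$,

$$\|\eta(t)-\eta(t')\|_{P,r}\le C|t-t'|^\alpha .$$

**Assumption C.** Each knot interval contains at most $Cm/M$ grid points, and the eigenvalues of $(M/m)\Phi^{\mathsf T}\Phi$ are bounded away from zero. Put $\gamma=(\alpha-1/r)/2$, $\kappa_n=1+\|\max_{k\le p}|X_k^*|\|_{P,r}$, and

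$$\epsilon_n=\kappa_n^4\,n^{4/r-1}\sqrt{\log(2pM)}+M^{-\gamma}+\sigma\,l_n\sqrt{M/m}. \tag{S.1}$$

Here $l_n=M^{1/r}$, which may be replaced by $\sqrt{\log(2M)}$ if $\xi_1$ is sub-Gaussian. We require

$$\sqrt nM^{-q}\to0,\qquad R\to\infty,\qquad R^2\epsilon_n\to0,\qquad\lambda=1/R .$$

Note that $n^{-1/2}\le C\epsilon_n$.

**Assumption D** (for Theorem 3 only). The elements $X$, $U$ and $\eta$ are Gaussian. The eigenvalues of the finite principal submatrices of $\Sigma$ are bounded above. The set $\mathcal R(K)\cap C^q$ is dense in $\mathcal R(K)$.

The density condition holds if every $K(\cdot,t)$ belongs to $C^q$. It also holds for Brownian motion.

### S2. Preliminary Lemmas

Write $\tilde Y=(\mathcal S\beta)^{\mathsf T}X_I+\eta+\delta$, where $\delta=\mathcal S\eta-\eta+\phi^{\mathsf T}A\xi$ and $\xi$ is restricted to its first $m$ coordinates.

**Lemma 1.** *We have $\|\mathcal S\beta_j-\beta_j\|_\infty\le CM^{-q}$. For any finite real sequence $(a_i)$ with $\sum a_i^2=1$, the $r$th moment norms of*

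$$\Big\|\sum a_i\eta_i\Big\|_{C^\gamma},\qquad\Big\|A\sum a_i\xi_i\Big\|_{\max},\qquad\Big\|\sum a_i\delta_i\Big\|_\infty$$

*are at most $C$, $C\epsilon_n$ and $C\epsilon_n$, respectively.*

*Proof.* The matrix $(M/m)\Phi^{\mathsf T}\Phi$ has fixed bandwidth, bounded row sums, and eigenvalues bounded below. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $n$ (Demko et al., 1984). It follows that each row of $A$ has $\ell_1$ norm at most $C$ and entries at most $CM/m$ in absolute value. Its squared Euclidean norm is thus at most $CM/m$.

The B-splines are nonnegative and sum to one, so $\|\mathcal Sf\|_\infty\le C\|f\|_\infty$. Since $\mathcal S$ reproduces splines, the spline approximation theorem (de Boor, 1978, Chapter XII) gives

$$\|\mathcal Sf-f\|_\infty\le CM^{-a}\|f\|_{C^a},\qquad0<a\le d+1 .$$

By the Marcinkiewicz–Zygmund and Minkowski inequalities, $\sum a_i\eta_i$ satisfies the moment bounds of Assumption B, uniformly in $(a_i)$. Kolmogorov's continuity theorem then bounds the $r$th moment of its $C^\gamma$ norm, because $\gamma<\alpha-1/r$.

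The same inequalities bound the $r$th moment norm of each coordinate of $A\sum a_i\xi_i$ by $C\sigma\sqrt{M/m}$. Taking the maximum over $M+d$ coordinates costs a factor $CM^{1/r}$. For sub-Gaussian $\xi_1$, it costs $C\sqrt{\log(2M)}$. The bound for $\delta$ follows by combining these estimates. ∎

Put $W=1+\max_{k\le p}|X_k^*|+\|X_I\|_1+\|U_I\|_1+\|\eta\|_\infty+\|A\xi\|_{\max}$. By Lemma 1, $\|W\|_{P,r}\le C\kappa_n$.

**Lemma 2.** *Consider at most $C(pM)^2$ variables $T_\nu$, each a function of one subject, with $|T_\nu|\le CW^4$. Their averages over the sample, or over either half, differ from their means by $O_p(\epsilon_n)$, uniformly in $\nu$.*

*Proof.* Symmetrize and apply the sub-Gaussian maximal inequality conditionally on the data. Since $1<r/4\le2$, the expected maximal deviation is at most

$$\frac{C\sqrt{\log(2pM)}}n\,E\Big(\sum_iW_i^8\Big)^{1/2}\le\frac{C\sqrt{\log(2pM)}}n\,E\Big(\sum_iW_i^r\Big)^{4/r}\le C\epsilon_n .$$

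The last step is Jensen's inequality. ∎

For a random curve $F$ with independent copies $F_i$, define the seminorm

$$N(F)=\sup_{L\ge1}\Big(E\Big\|L^{-1/2}\sum_{i\le L}\omega_iF_i\Big\|_\infty^2\Big)^{1/2}.$$

Let $\zeta$ be a random scalar, $f$ a deterministic function, and $D$ a function of $(X,U)$. Then

$$\begin{aligned}&N(\zeta f)\le\|\zeta\|_{P,2}\|f\|_\infty,&&N(F(\tau)f)\le N(F)\|f\|_\infty,\\&N(D\eta)\le C\|D\|_{P,2},&&N(D\delta)\le C\epsilon_n\|D\|_{P,2}.\end{aligned}\tag{S.2}$$

The first line is immediate. The second follows from Lemma 1 after conditioning on the $\omega_iD_i$. Symmetrization also gives

$$E\Big\|L^{-1/2}\sum_{i\le L}(F_i-EF)\Big\|_\infty\le CN(F). \tag{S.3}$$

Let $(f_a)$ be an orthonormal basis of $\operatorname{span}\{\beta_1,\dots,\beta_s\}$ in $L_2[0,1]$. The map $Qf=f-\sum_a\langle f,f_a\rangle f_a$ is bounded on $C[0,1]$. Put $\eta^\perp=Q\eta$, and note that $Qe=\eta^\perp$.

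Let $\mathcal E$ be the linear space of random curves

$$F=D\eta^\perp+\sum_a\zeta_af_a,$$

where $D$ is a square-integrable function of $(X,U)$ and the $\zeta_a$ are centered, square-integrable functions of $(X,U,\eta)$. Write $\|F\|_*^2=E\|F\|_2^2$.

Let $\{F_\nu\}$ be the population version of (4.1), consisting of the curves $h_k$ and $h_k(\tau_l)\beta_a$. Put $F_\theta=\sum\theta_\nu F_\nu$. The next lemma is the key step: it allows an integrated least squares criterion to control the supremum norm.

**Lemma 3.** *(a) Every $F\in\mathcal E$ satisfies $N(F)\le C\|F\|_*$ and the central limit theorem in $C[0,1]$.*

*(b) The curves $\psi_j^o$, $F_\theta$, $\Pi\psi_j^o$ and $\psi_j$ belong to $\mathcal E$.*

*(c) $\min_{\|\theta\|_1\le R}\|F_\theta-\Pi\psi_j^o\|_*\to0$.*

*Proof.* (a) Orthogonality in $L_2[0,1]$ and independence give

$$\|F\|_*^2=ED^2\,E\|\eta^\perp\|_2^2+\sum_aE\zeta_a^2 .$$

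If $\eta^\perp=0$ almost surely, we may take $D=0$. Otherwise $\|D\|_{P,2}\le C\|F\|_*$. In both cases, (S.2) and the boundedness of $Q$ give $N(F)\le C\|F\|_*$.

By Lemma 1, $n^{-1/2}\sum D_i\eta_i$ has bounded expected $C^\gamma$ norm. It is therefore tight in $C[0,1]$, and so is its image under $Q$. The remaining part of $F$ is finite-dimensional. Convergence of the finite-dimensional distributions completes the proof of (a).

(b) Since $Qg_k=X_k^*\eta^\perp$, the curves $g_k$, $\psi_j^o$, $h_k$ and $F_\theta$ lie in $\mathcal E$. In particular,

$$\psi_j^o=D_j\eta^\perp+\sum_a\langle\psi_j^o,f_a\rangle f_a,\qquad D_j=(\Gamma_{II}^{-1}X_I^*)_j .$$

Let $\mathcal Z$ be the closed span of the $Z_k$, and let $T_j$ be the projection of $D_j$ onto $\mathcal Z$. The map $t\mapsto h_k(t)$ is continuous in mean square, so $\langle h_k,f_a\rangle\in\mathcal H$. Hence $Z_k\eta^\perp(t)=(Qh_k)(t)\in\mathcal H$. By independence, passing to limits gives $T_j\eta^\perp(t)\in\mathcal H$.

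Independence and $E\eta^\perp(t)=0$ also give

$$E\{(D_j-T_j)\eta^\perp(t)h_k(t')\}=E\{(D_j-T_j)Z_k\}\,E\{\eta^\perp(t)\eta(t')\}=0 .$$

Therefore

$$\Pi\psi_j^o(t)=T_j\eta^\perp(t)+\sum_a\big(\Pi\langle\psi_j^o,f_a\rangle\big)f_a(t), \tag{S.4}$$

which proves (b).

(c) By (S.4), $\Pi\psi_j^o$ is a $\|\cdot\|_*$-limit of finite combinations of the curves $Z_k\eta^\perp=h_k-\sum_a\langle h_k,f_a\rangle f_a$ and $\zeta f_a$ with $\zeta\in\mathcal H$. It is consequently a limit of finite combinations of the curves $h_k$ and $h_k(t)\beta_a$.

Fix one such combination. For large $n$, its covariate indices are at most $p$ and its coefficients have $\ell_1$ norm at most $R$. Moving each evaluation point $t$ to the nearest knot changes it by $o(1)$ in $\|\cdot\|_*$. This proves (c). ∎

### S3. Proof of Theorem 1

**Selection.** Lemma 2 gives $\|\hat\Gamma-\Gamma\|_{\max}=O_p(\epsilon_n)$. For large $n$, $\Gamma$ is feasible in the definition of $\bar\Gamma$. Hence $\|\bar\Gamma-\Gamma\|_{\max}\le2\|\hat\Gamma-\Gamma\|_{\max}$.

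Put $b_k^0=\mathcal S\beta_k$, so that $E\hat\rho_k=\sum_{j\in I}\Gamma_{kj}b_j^0$. Applying Lemma 2 to the spline coefficients of the $\hat\rho_k$ gives

$$\max_k\Big\|\hat\rho_k-\sum_{j\in I}\bar\Gamma_{kj}b_j^0\Big\|_2=O_p(\epsilon_n)=o_p(\lambda).$$

Let $v_k=\check b_k-b_k^0$ and $B^2=\sum_k\|v_k\|_2^2$. Comparing (3.3) at $\check b$ and at $b^0$ shows that, with probability tending to one,

$$\sum_{j,k}\bar\Gamma_{jk}\langle v_j,v_k\rangle+\lambda\sum_{k\notin I}\|v_k\|_2\le3\lambda\sum_{j\in I}\|v_j\|_2 .$$

The quadratic form is nonnegative, so $\sum_k\|v_k\|_2\le4\sqrt sB$. The form is therefore at least $(c_0-16s\|\bar\Gamma-\Gamma\|_{\max})B^2$. It follows that $B\le6\sqrt s\lambda/c_0$ with probability tending to one. Since $\lambda\to0$ and $\|b_j^0\|_2\to\|\beta_j\|_2>0$ for $j\in I$, part (i) follows.

We may now replace $\hat I$ by $I$ throughout Section 4, because this changes the procedure only on an event of vanishing probability. After this replacement, the training quantities are independent of the other half.

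Fix a training half, of size $n_1$, and denote its empirical average by $\mathbb P_1$. Below, $P$, $N$ and $\|\cdot\|_*$ refer to a new subject, with all training quantities held fixed.

**The preliminary estimator.** Direct calculation gives

$$\tilde\beta-\mathcal S\beta=\hat\Gamma_{II}^{-1}\,\mathbb P_1\big\{g_I+X_I^*\delta-(X_I^*U_I^{\mathsf T}-\Sigma_{II})(\mathcal S\beta-\beta)\big\}.$$

The last two terms in braces are centered, and their components have $N$-seminorm $O(\epsilon_n)$. By (S.3), Lemma 3 and $\sqrt nM^{-q}\to0$,

$$\sqrt{n_1}(\tilde\beta-\beta)=\sqrt{n_1}\,\mathbb P_1\psi^o+o_p(1) \tag{S.5}$$

in the supremum norm. In particular, $\tilde\beta-\beta$ and $b:=\mathcal S\beta-\tilde\beta$ are $O_p(n^{-1/2})$ in that norm.

**The estimated dictionary.** We have

$$\hat g_k-g_k=X_k^*\{\delta+X_I^{\mathsf T}b-U_I^{\mathsf T}(\tilde\beta-\beta)\}+\Sigma_{kI}(\tilde\beta-\beta). \tag{S.6}$$

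Let $N'$ be either $N$ or the empirical seminorm $F\mapsto(\mathbb P_1\|F\|_\infty^2)^{1/2}$. In both cases,

$$\max_kN'(g_k)=O_p(1),\qquad\max_kN'(\hat g_k-g_k)=O_p(\epsilon_n).$$

For $N$, this follows from (S.2) and Assumption A. For the empirical seminorm, apply the Cauchy–Schwarz inequality together with $\max_k\mathbb P_1X_k^{*4}=O_p(1)$ from Lemma 2 and $\mathbb P_1\|\delta\|_\infty^4=O_p(\epsilon_n^4)$ from Lemma 1.

Each of $\psi_j^o$ and $h_k$ is a combination of at most $s+1$ of the curves $g_k$, with uniformly bounded coefficients. The estimated coefficients have error $O_p(\epsilon_n)$, uniformly in $k$. Both seminorms satisfy $N'(F(\tau)f)\le N'(F)\|f\|_\infty$. Hence

$$\begin{aligned}N'(\psi_j^o)+\max_\nu N'(F_\nu)&=O_p(1),\\N'(\hat\psi_j^o-\psi_j^o)+\max_\nu N'(\hat F_\nu-F_\nu)&=O_p(\epsilon_n).\end{aligned}\tag{S.7}$$

**The learned influence function.** The pairwise $L_2[0,1]$ inner products of $\psi_j^o$ and the $F_\nu$ form a family covered by Lemma 2. Combining that lemma with the empirical case of (S.7), we obtain

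$$\sup_{\|\theta\|_1\le R}\Big|\mathbb P_1\|\hat\psi_j^o-\hat F_\theta\|_2^2-\|\psi_j^o-F_\theta\|_*^2\Big|=O_p\{(1+R)^2\epsilon_n\}=o_p(1).$$

Since $F_\theta(t)\in\mathcal H$ for every $t$,

$$\|\psi_j^o-F_\theta\|_*^2=\|\psi_j\|_*^2+\|F_\theta-\Pi\psi_j^o\|_*^2 .$$

The definition of $\hat\theta_j$ and Lemma 3(c) now give $\|F_{\hat\theta_j}-\Pi\psi_j^o\|_*=o_p(1)$. By Lemma 3(a), Lemma 3(b) and (S.7),

$$N(\hat\psi_j-\psi_j)\le C\|F_{\hat\theta_j}-\Pi\psi_j^o\|_*+O_p\{(1+R)\epsilon_n\}=o_p(1). \tag{S.8}$$

**Bias.** Equation (S.6) gives $P\hat g_k=\Gamma_{kI}b$. Thus

$$P\hat\psi^o=\hat\Gamma_{II}^{-1}\Gamma_{II}b,\qquad P\hat h_k=(\Gamma_{kI}-\hat\Gamma_{kI}\hat\Gamma_{II}^{-1}\Gamma_{II})b .$$

It follows that $\|P\hat\psi_j^o-b_j\|_\infty$ and $\max_\nu\|P\hat F_\nu\|_\infty$ are $O_p(\epsilon_nn^{-1/2})$. Consequently,

$$\|\tilde\beta_j+P\hat\psi_j-\beta_j\|_\infty\le CM^{-q}+O_p\{(1+R)\epsilon_nn^{-1/2}\}=o_p(n^{-1/2}). \tag{S.9}$$

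**Conclusion.** For a subject $i$ in the other half,

$$\tilde\beta_j+\hat\psi_{ij}-\beta_j=\psi_{ij}+\{\hat\psi_{ij}-\psi_{ij}-P(\hat\psi_j-\psi_j)\}+(\tilde\beta_j+P\hat\psi_j-\beta_j).$$

Sum over that half and divide by $\sqrt n$. The middle term contributes $o_p(1)$, by (S.8) and by (S.3) applied conditionally on the training half. The last term contributes $o_p(1)$ by (S.9). Adding the two halves proves (5.1). Lemma 3 and part (i) give the rest of (ii).

For (iii), apply (S.8) conditionally on each training half. This gives

$$E_\omega\Big\|n^{-1/2}\sum_i\omega_i(\hat\psi_{ij}^{[i]}-\psi_{ij})\Big\|_\infty=o_p(1).$$

The class $\{\psi_j(t)\}$ is Donsker by Lemma 3. By the conditional multiplier central limit theorem, $n^{-1/2}\sum\omega_i\psi_i$ converges conditionally in law to $\mathbb G$, in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6).

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function, strictly increasing on $(0,\infty)$ (Bogachev, 1998, Chapter 4). Hence $\hat c_a$ converges in probability to the $(1-a)$-quantile of $\max_j\|\mathbb G_j\|_\infty$. Parts (i) and (ii) complete the proof. ∎

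### S4. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The derivation of (S.5) applies to the full sample, so $\hat\beta^o$ has influence function $\psi^o=\psi+\Pi\psi^o$. Both summands satisfy the central limit theorem by Lemma 3. They are uncorrelated at all pairs of indices and times, which proves (i).

For the comparison with Sun and Yi (2026), write

$$\psi^o(t)=\Gamma_{II}^{-1}\{X_I^*\eta(t)-X_IU_I^{\mathsf T}\beta(t)-(U_IU_I^{\mathsf T}-\Sigma_{II})\beta(t)\}.$$

The three terms are uncorrelated. Since $\operatorname{Var}\{\eta(t)+\delta(t)\}\to K(t,t)$, their variances are the limits of the three terms of $n\sigma_j^2(t)$ in that paper.

The inequality is strict exactly when $\psi_j^o(t)$ is not orthogonal to $\mathcal H$. We showed that $Z_k\eta^\perp(t')\in\mathcal H$, and independence gives

$$E\{\psi_j^o(t)Z_k\eta^\perp(t')\}=(\Gamma_{II}^{-1}\Delta_k)_j\,\{QK(\cdot,t)\}(t').$$

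Under the conditions of (ii), this is nonzero for some $k$ and $t'$.

For (iii), let $w$ and $w'$ be finite linear combinations of the $X_k^*$. By independence, only $U$ contributes to the joint fourth cumulant of $(w,e(t),w',e(t'))$. This cumulant vanishes for Gaussian $U$. Since $\operatorname{Cov}(U_I,Z_k)=\Delta_k$, we obtain

$$E\{g_I(t)h_k(t')\}=\{V(t,t')\,\mathrm{Id}+\Sigma_{II}\beta(t')\beta(t)^{\mathsf T}\}\Delta_k .$$

This is always zero when $\Delta_k=0$. At $t'=t$, the matrix in braces has determinant

$$V(t,t)^{s-1}\{V(t,t)+\beta(t)^{\mathsf T}\Sigma_{II}\beta(t)\},$$

which is positive when $V(t,t)>0$. This proves (iii). ∎

We record some notation for the remaining proofs. Let $\mathcal L_2$ be the closed span of the $e(t)$, and write $[w,v]=wv-E(wv)$. The bounded map $w\mapsto w-\operatorname{Cov}(w,X_I)\Gamma_{II}^{-1}X_I^*$ sends $X_k^*$ to $Z_k$ for $k\notin I$, and to zero for $k\in I$. Therefore

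$$\mathcal Z=\{w\in\mathcal L_1:\operatorname{Cov}(w,X_I)=0\}.$$

For centered jointly Gaussian variables,

$$E\big([w,v][w',v']\big)=E(ww')E(vv')+E(wv')E(w'v). \tag{S.10}$$

In the Gaussian case, $\mathcal H$ is thus the closed span of the $[w,v]$ with $w\in\mathcal Z$ and $v\in\mathcal L_2$.

*Proof of Proposition 1.* By Remark 2, we may compute as if all variables were Gaussian. The oracle variance follows from (S.10).

The space $\mathcal L_1$ is the orthogonal sum of $\mathcal Z$ and the span of $\tilde X$. Hence $X_1^*=(\Gamma_{11}/J)\tilde X+Z$, with $Z\in\mathcal Z$ and $EZ^2=\varrho$. It follows that $\psi_1^o(t)-[\tilde X,e(t)]/J\in\mathcal H$.

Let $v_0$ be the projection of $-U_1/\Sigma_{11}$ onto $\mathcal L_2$. Then $E\{v_0e(t)\}=\beta_1(t)$ and $Ev_0^2=\iota$. For $w\in\mathcal L_1$ and $v\in\mathcal L_2$, we have $E(wv)=-E(wU_1)E(vv_0)$. Moreover, $E(\tilde XU_1)=\Gamma_{11}-J$, and $E(wU_1)=E(wZ)$ for $w\in\mathcal Z$.

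For $w\in\mathcal Z$ and $v\in\mathcal L_2$, (S.10) now gives

$$\begin{aligned}E\big([\tilde X,e(t)][w,v]\big)&=(\Gamma_{11}-J)\beta_1(t)\,E(wZ)E(vv_0),\\E\big([Z,v_0][w,v]\big)&=(1+\varrho\iota)\,E(wZ)E(vv_0).\end{aligned}$$

Therefore

$$\Pi[\tilde X,e(t)]=\frac{(\Gamma_{11}-J)\beta_1(t)}{1+\varrho\iota}[Z,v_0].$$

This projection has variance $(\Gamma_{11}-J)^2\beta_1(t)^2\varrho\iota/(1+\varrho\iota)$. Subtract it from

$$\operatorname{Var}[\tilde X,e(t)]=JV(t,t)+(\Gamma_{11}-J)^2\beta_1(t)^2$$

and divide by $J^2$. ∎

### S5. Proof of Theorem 3

We use Theorem 25.21 of van der Vaart (1998), in the following form. Suppose that the scores of a family of paths, differentiable in quadratic mean, form a convex cone. Suppose that an $\mathbb R^L$-valued parameter has derivative $E(\chi S)$ along the path with score $S$, where the components of $\chi$ lie in the closed linear span of the scores. Then, for every subconvex loss, the local asymptotic minimax risk over finite sets of paths is at least the expected loss under $N(0,E\chi\chi^{\mathsf T})$.

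We work in the i.i.d. experiment that observes $(X^*,e,\xi)$, where $e=Y-\beta^{\mathsf T}X_I^*$ is formed with the fixed true $\beta$. The actual data are functions of these observations. The law of the independent component $\xi$ does not vary along the paths.

**Geometry.** For finitely supported $a$, Assumptions A and D give $\|a^{\mathsf T}U\|_{P,2}\le c_1\|a^{\mathsf T}X^*\|_{P,2}$ for some $c_1<1$. The spaces $\mathcal L_1$ and $\mathcal L_2$ are correlated only through $U$. Hence

$$|E(wv)|\le c_1\|w\|_{P,2}\|v\|_{P,2},\qquad w\in\mathcal L_1,\ v\in\mathcal L_2 .$$

Thus $\mathcal L=\mathcal L_1+\mathcal L_2$ is a closed direct sum. The associated projections $P_1$ and $P_2$ are bounded, and $P_1+P_2=\mathrm{Id}$. Orthogonal complements below are taken in $\mathcal L$.

By the Riesz theorem, each sequence $x=\operatorname{Cov}(X^*,w)$ with $w\in\mathcal L_1$ has a unique representer $x^\sharp\in\mathcal L_2^\perp$ satisfying $E(x^\sharp X_k^*)=x_k$. These representers fill $\mathcal L_2^\perp$. Each column $\Gamma_{\cdot j}$ is such a sequence, as is seen by projecting $X_j$ onto $\mathcal L_1$.

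Likewise, each $y\in\mathcal R(V)$ has a unique representer $y^\sharp\in\mathcal L_1^\perp$ satisfying $E\{y^\sharp e(t)\}=y(t)$. The map $y\mapsto y^\sharp$ is an isomorphism onto $\mathcal L_1^\perp$.

The space $\mathcal R(V)$ is the sum of $\mathcal R(K)$, which embeds continuously, and a subspace of $\operatorname{span}\{\beta_j\}$ (Aronszajn, 1950). By Assumption D, the representers of $\mathcal R(V)\cap C^q$ are therefore dense in $\mathcal L_1^\perp$.

**Scores.** Put $\Gamma^z=\Gamma+z\sum x_ax_a^{\mathsf T}$. Under $P_{\pi,z}$, the blocks $\operatorname{Cov}(X^*)$, $\operatorname{Cov}(X^*,e)$ and $\operatorname{Cov}(e)$ increase, respectively, by

$$z\sum_ax_ax_a^{\mathsf T},\qquad z\,\Gamma^z_{\cdot I}u,\qquad z\sum_by_b\otimes y_b+z^2u(\cdot)^{\mathsf T}\Gamma^z_{II}u(\cdot).$$

All factors in these expressions have representers in one finite-dimensional subspace of $\mathcal L$. Let $\zeta$ be the vector of an orthonormal basis of that subspace. Decompose $(X^*,e)$ into its regression on $\zeta$ and an independent remainder.

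The perturbation leaves the law of the remainder unchanged. It changes the law of $\zeta$ from $N(0,\mathrm{Id})$ to $N(0,\mathrm{Id}+\Xi(z))$, where $\Xi$ is a matrix polynomial with $\Xi(0)=0$. The path is consequently differentiable in quadratic mean, with score

$$S_\pi=\frac12\sum_a[x_a^\sharp,x_a^\sharp]+\frac12\sum_b[y_b^\sharp,y_b^\sharp]+\sum_{j\in I}[\Gamma_{\cdot j}^\sharp,u_j^\sharp].$$

These scores form a convex cone. Let $\mathcal T$ be its closed linear span.

Since $g_k(t)=[X_k^*,e(t)]$, formula (S.10) gives $E\{g_k(t)S_\pi\}=\Gamma_{kI}u(t)$. Thus $E\{\psi^o(t)S_\pi\}=u(t)$ and $E\{h_k(t)S_\pi\}=0$. Therefore

$$E\{\psi(t)S_\pi\}=u(t). \tag{S.11}$$

**The influence function lies in $\mathcal T$.** Let $\mathcal C$ be the closed span of the $[w,v]$ with $w,v\in\mathcal L$. By (S.10), $\mathcal C$ is isomorphic to the space of self-adjoint Hilbert–Schmidt operators on $\mathcal L$. The operator $\mathsf A$ associated with $\chi\in\mathcal C$ is defined by $E\{(\mathsf Aw)v\}=E(\chi[w,v])$.

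Suppose that $\chi\in\mathcal C$ is orthogonal to $\mathcal T$. By density and polarization, this bilinear form vanishes on $\mathcal L_2^\perp\times\mathcal L_2^\perp$ and on $\mathcal L_1^\perp\times\mathcal L_1^\perp$. It also vanishes on $\{\Gamma_{\cdot j}^\sharp\}\times\mathcal L_1^\perp$ for every $j\in I$. Since $E(w\Gamma_{\cdot j}^\sharp)=E(wX_j)$ for $w\in\mathcal L_1$, we conclude that

$$\mathsf A\mathcal L_2^\perp\subset\mathcal L_2,\qquad\mathsf A\mathcal L_1^\perp\subset\mathcal Z\subset\mathcal L_1 .$$

The adjoints $P_1^*$ and $P_2^*$ have ranges $\mathcal L_2^\perp$ and $\mathcal L_1^\perp$, respectively. Put $\mathsf B=\mathsf AP_2^*$. The inclusions show that

$$\mathsf B=P_1\mathsf AP_2^*,\qquad\mathsf AP_1^*=P_2\mathsf AP_1^*=\mathsf B^* .$$

Thus $\mathsf A=\mathsf B+\mathsf B^*$, where $\mathsf B$ has range in $\mathcal Z$ and $\mathsf B^*$ has range in $\mathcal L_2$. The singular value decomposition of $\mathsf B$ expresses $\chi$ as an $L_2(P)$-convergent sum of multiples of $[w,v]$, with $w\in\mathcal Z$ and $v\in\mathcal L_2$. Hence $\chi\in\mathcal H$.

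We have shown that $\mathcal C\cap\mathcal T^\perp\subset\mathcal H$. Since $\mathcal T\subset\mathcal C$, and $\psi_j(t)$ lies in $\mathcal C$ and is orthogonal to $\mathcal H$, it follows that $\psi_j(t)\in\mathcal T$.

**Conclusion.** By separability and the Hahn–Banach theorem, $\|f\|=\sup_{a\ge1}|\mu_a(f)|$ for some continuous linear functionals $\mu_a$. Each $\mu_a(\psi)$ is an integral of the mean-square continuous variables $\psi_j(t)$. It therefore lies in $\mathcal T$, and (S.11) gives $E\{\mu_a(\psi)S_\pi\}=\mu_a(u)$.

Apply the cited theorem to the parameter $(\mu_a(\beta))_{a\le L}$ with loss $\ell(\|\cdot\|_{\max})$. The left side of (5.2) is then at least $E\ell(\max_{a\le L}|\mu_a(\mathbb G)|)$. Letting $L\to\infty$ proves (5.2).

Finally, differentiability in quadratic mean implies local asymptotic normality and contiguity. By (5.1), (S.11) and Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7), $\sqrt n(\hat\beta_I-\beta)-u$ converges weakly to $\mathbb G$ under each sequence $P_{\pi,1/\sqrt n}$. Since $\ell$ is bounded and continuous, $\hat\beta_I$ attains equality. ∎
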